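# Sparse Polyak with denoised scores is computationally optimal for high-dimensional single-index estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the precision that efficient algorithms can reach when a response depends on Gaussian features through one sparse linear combination. No condition is placed on the law of the response: it may be non-smooth, multimodal or singular, and it may change with the problem size. The answer is governed by the Fisher information of the model after Gaussian smoothing, at the worst smoothing scale above the target error. A variant of Sparse Polyak reaches this precision from a warm start, in a number of gradient steps that depends on neither the dimension nor the model. Up to logarithmic factors and the condition number of the features, no statistical query algorithm does better, for any model. For isotropic features we also account for the cost of the warm start.

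## 1. Introduction

High-dimensional M-estimation seeks an $s^*$-sparse parameter $\theta^*\in\mathbb R^d$ by solving

$$\min_{\|\theta\|_0\le s}\ \frac1n\sum_{i=1}^n \mathrm{loss}(\langle x_i,\theta\rangle,y_i),$$

with $d$ possibly far larger than $n$. Under restricted strong convexity (RSC) and restricted smoothness, gradient methods converge linearly to statistical precision [3, 4, 5]. Qiao and Maros [1] obtained this with an adaptive step size, Sparse Polyak, whose iteration count does not grow with $d$. They call this property *rate invariance*. In [2] they combined it with the reciprocal thresholding operator of Liu and Barber [6]. For generalized linear models (GLMs), their guarantee needs bounded response variance and $s\gtrsim(1+\|\theta^*\|^2)\bar\kappa^2s^*$, where $\bar\kappa$ is the condition number of the loss.

RSC is only a sufficient condition. It does not say what precision a fast method can reach in a given model, or whether a more elaborate method could do better. Efficient, nearly optimal estimators are known for particular families, such as binary GLMs [7] and symmetric log-concave errors [8].

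For general single-index models, the generative exponent determines how the sample size scales with $d$ [9] or with $s^*$ [10] when the model is held fixed. This leaves open the dependence on the model, and the dependence on the error in non-regular cases. Computational barriers arise there too. Two examples are noiseless regression with a fraction $\alpha$ of clean responses [11], and noisy halfspaces whose smaller side has mass $\alpha$ [12]. The efficient algorithms discussed in those works use about $d/\alpha^2$ samples, and the statistical query (SQ) lower bounds proved there are of order $\sqrt d/\alpha^2$.

In this work we answer the question for all single-index models at once. We attach to each model a function $J(r)$ of a scale $r$. We show that, beyond the cost of a warm start, error $\varepsilon$ costs

$$\frac{s^*}{\inf_{\varepsilon\le r\le 1/2}J(r)}$$

samples, up to logarithms and the condition number $\kappa$ of the features. The upper bound uses $O(\kappa\log(1/\varepsilon))$ Sparse Polyak steps at sparsity $O(\kappa s^*)$. The lower bound holds for every SQ algorithm and for each model separately. In particular, it closes both gaps above.

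The function $J$ is not new. It drives the state evolution of approximate message passing [13], which is optimal among first-order methods with a bounded number of steps when the model is fixed and $n/d$ converges [14]. For additive noise it is the rescaled smoothed Fisher information of [15]. Our contribution is a finite-sample characterization, uniform over models, whose lower bound is not restricted to first-order methods.

## 2. Setup and Background

We observe i.i.d. pairs

$$x\sim\mathcal N(0,\Sigma),\qquad y\sim Q(\cdot\mid\langle x,\theta^*\rangle),\qquad \|\theta^*\|_0\le s^*,$$

where $Q$ is an arbitrary known Markov kernel and $\Sigma\succ0$ is unknown. Write $\|h\|_\Sigma^2=h^\top\Sigma h$ and, for a batch of $n$ samples, $\|h\|_X^2=\|Xh\|^2/n$.

We absorb the signal strength into $Q$, so that $\|\theta^*\|_\Sigma=1$. The error of $\theta$ is the sine of its angle with $\theta^*$:

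$$\mathrm{err}(\theta)=\min_{a\in\mathbb R}\|\theta^*-a\theta\|_\Sigma .$$

The letters $c,C$ denote universal constants. They never depend on $Q$.

### 2.1 Function regularity

Our only regularity assumption concerns the features.

**Assumption 1.** $\mu\|h\|^2\le\|h\|_\Sigma^2\le L\|h\|^2$ for all $4s$-sparse $h$. We set $\kappa=L/\mu$.

The role of the RSC constant is played by the following quantity. For $r\in(0,1]$, let $V,W$ be independent standard normals, $U=\sqrt{1-r^2}\,V+rW$, and $Y\sim Q(\cdot\mid U)$. Define

$$J(r)=\mathbb E\big[\mathbb E[W\mid V,Y]^2\big]\in[0,1],\qquad J_\varepsilon=\inf_{\varepsilon\le r\le1/2}J(r).$$

Here $V$ stands for the prediction of an estimate with error $r$, and $W$ for what that estimate misses.

With $H_k$ the orthonormal Hermite polynomials, the higher-order analogues are

$$\zeta_k=\mathbb E[H_k(W)\mid V,Y],\qquad \Lambda_k(r)=\mathbb E\,\zeta_k^2\le1 .$$

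Thus $\Lambda_1=J$, and the numbers $\Lambda_k(1)$ are those that define the generative exponent in [9].

Let $m_b(t,y)$ be the posterior mean of $W$ given $Y=y$ when $Y\sim Q(\cdot\mid t+bW)$. A jointly measurable version is obtained by reweighting the posterior of a standard normal index. Statements on running time treat such one-dimensional expectations as computable.

### 2.2 Sparsifying operator

Hard thresholding $\Phi^{\rm HT}_s$ keeps the $s$ entries of largest magnitude. Reciprocal thresholding $\Phi_s^{\rm RT}$ keeps the same entries and maps each $z_i$ among them to $\frac12\mathrm{sign}(z_i)\big(|z_i|+\sqrt{z_i^2-\tau^2}\big)$, where $\tau$ is the largest discarded magnitude.

By [6, Lemma 6], as quoted in [2], if $s^*/s\le3/4$ then every $z$ and every $s^*$-sparse $\widehat\theta$ satisfy

$$\langle\widehat\theta-\Phi_s^{\rm RT}(z),\,z-\Phi_s^{\rm RT}(z)\rangle\le\eta\,\|\widehat\theta-\Phi_s^{\rm RT}(z)\|^2,\qquad\eta=s^*/s. \tag{1}$$

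For $s=d$ the operator is the identity, and (1) holds with $\eta=0$.

### 2.3 Statistical models and queries

The setting covers GLMs, quantized and censored responses, phase retrieval, label noise, and additive noise of any law. For $y=\langle x,\theta^*\rangle+\xi$, Tweedie's formula gives

$$J(r)=r^2\,\mathcal I(\xi+rW), \tag{2}$$

where $\mathcal I=\int (p')^2/p$ is the Fisher information of a variable with density $p$.

For lower bounds we use the SQ model of [16]. An algorithm adaptively submits functions $g(x,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb Eg$, which is the accuracy that $n$ samples provide.

We say that *$(q,n)$-algorithms fail at error $\varepsilon$* if the following holds. For every randomized algorithm making at most $q$ queries, there are a parameter $\theta^*$ and a valid oracle under which the output has error at most $\varepsilon$ with probability at most $1/10$. In such statements, $\ell$ is any number satisfying

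$$\ell\ge\log(100\,nqs^*)\qquad\text{and}\qquad s^*\ge C\ell^3. \tag{3}$$

## 3. Main Results

The inner routine is the iteration of [2], applied to least squares. A constant number of trial targets replaces knowledge of the optimal value. We have not optimized the constants.

> **Algorithm 1: $\mathrm{SP}(\tilde y,\beta_0,\rho)$**
>
> 1. Set $f(\beta)=\frac1{2n}\|\tilde y-X\beta\|^2$ and $\delta=\rho^2/1600$.
> 2. For each target $\widehat f=f(\beta_0)-j\delta$, $j=0,\dots,2401$, start from $\beta_0$ and take $K$ steps
> $$\gamma=\frac{\max\{f(\beta)-\widehat f,0\}}{\|\Phi^{\rm HT}_{2s}(\nabla f(\beta))\|^2},\qquad\beta\leftarrow\Phi^{\rm RT}_s(\beta-\gamma\nabla f(\beta)),$$
> stopping if the gradient vanishes.
> 3. Return the iterate with the smallest value of $f$.

The outer routine chooses the responses $\tilde y$. It adds noise to its own predictions and selects the function that best recovers this noise from $y$. The quality of the recovery estimates the curvature at the current scale, and so sets the step length.

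Fix $\varepsilon\in(0,1/8]$ and a batch size $n\ge3$. Let $[\cdot]_M$ denote clipping to $[-M,M]$, with $M=2\sqrt{\log n}$. The dictionary of scores is

$$\mathcal T=\Big\{(v,y)\mapsto[m_b(av,y)]_M:\ a,b\in\tfrac\varepsilon n\mathbb Z,\ |a|\le2,\ 0<b\le1\Big\}.$$

> **Algorithm 2: Sparse Polyak with denoised scores**
>
> 1. Draw a batch. Unless a starting point $\beta$ is supplied, set $T_0(y)=[m_1(0,y)]_M$, $\tilde y_i=T_0(y_i)/\mathbb E[T_0(Y)U]$ and $\beta=\mathrm{SP}(\tilde y,0,1)$. Set $\theta_0=\beta/\|\beta\|_X$.
> 2. For $t=0,\dots,t_\varepsilon-1$, where $t_\varepsilon=\lceil\log_2\frac1{8\varepsilon}\rceil$:
>    - Draw a new batch and independent $z_i\sim\mathcal N(0,1)$. Set $\sigma=2^{-t-2}$ and $v_i=\langle x_i,\theta_t\rangle$.
>    - For $T\in\mathcal T$, write $T_i=T(v_i+\sigma z_i,y_i)$ and $\widehat A_T=\frac1n\sum_iT_i(\sigma v_i-z_i)$. Select $T$ maximizing $4|\widehat A_T|-\frac1n\sum_iT_i^2$.
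>    - Set $\tilde y_i=v_i+\dfrac{\sigma}{\widehat A_T}\Big(T_i-v_i\,\frac1n\sum_jT_jv_j\Big)$.
>    - Set $\beta=\mathrm{SP}(\tilde y,\theta_t,\sigma)$ and $\theta_{t+1}=\beta/\|\beta\|_X$.
> 3. Output $\theta_{t_\varepsilon}$.

The selection step is a form of denoising score matching [17], and the regression step rests on Brillinger's identity [18]. Score matching was used to choose a regression loss in [19], and noise injection to learn monotone GLMs in [20].

**Theorem 1.** Let $Q$ be any kernel, and let Assumption 1 hold with $\min\{d,48\kappa s^*\}\le s\le d$ and $K>9600\kappa$. Put $D=s\log(ed/s)+\log(n/\varepsilon)$ and suppose that

$$n\,J_\varepsilon\ge C\,D\log n .$$

Suppose also that either an $s$-sparse starting point with error at most $1/8$ is supplied, or $nJ(1)\ge CD\log n$. Then, with probability at least $1-e^{-D}$,

$$\mathrm{err}(\theta_t)\le2^{-t-3}\qquad\text{for all }t\le t_\varepsilon .$$

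In particular, the output is $s$-sparse and has error at most $\varepsilon$.

With $K\asymp\kappa$, the method evaluates $O(\kappa\log(1/\varepsilon))$ gradients, whatever $d$ and $Q$ are. Its step sizes use neither $L$, $\mu$ nor an optimal value. Each stage also evaluates $O(n^3/\varepsilon^2)$ scalar scores.

After initialization, the proof uses only two properties of the dictionary: it contains the grid for the true kernel, and $\log|\mathcal T|\le CD$. It is therefore enough to know a list of $e^{O(D)}$ kernels that includes the true one.

The condition on $J_\varepsilon$ is also necessary.

**Theorem 2.** Let $Q$ be any kernel, $\Sigma\succ0$ any covariance, and $s^*\le d$. If (3) holds and

$$n\,J_\varepsilon\le c\,s^*/\ell^2,$$

then $(q,n)$-algorithms fail at error $\varepsilon$. This remains true if they know $Q$, $\Sigma$ and the support of $\theta^*$.

The reason is Lemma 2 below. It shows that the information of every order at scale $\sqrt2\,r$ is controlled by the first-order information at scale $r$. Spectral and tensor statistics can therefore help only with initialization. Adding that cost gives the whole sample complexity.

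**Theorem 3.** Let $\Sigma=I$, $s^*\ge2$ and $d\ge(s^*)^2$. Define

$$N_0=\inf_{k\ge1}\frac{(s^*)^k}{\Lambda_k(1)},\qquad N(\varepsilon)=N_0+\frac{s^*}{J_\varepsilon},$$

and suppose $N_0\le(s^*)^{k_0}$ for an integer $k_0$.

**(i)** Error $\varepsilon$ is reached with probability at least $0.9$ from $N(\varepsilon)\,\big(C\log(dN(\varepsilon)/\varepsilon)\big)^{k_0+2}$ samples, in time polynomial in the sample size, $d^{k_0}$ and $1/\varepsilon$.

**(ii)** If (3) holds and $n\le N(\varepsilon)/(C\ell^2)^{k_0}$, then $(q,n)$-algorithms fail at error $\varepsilon$.

For a fixed model, the scaling of $N_0$ with $s^*$ is the one found in [10]. The second term, and the uniformity in $Q$, are what Theorem 3 adds.

**Corollary 1.** For each row of Table 1, Algorithm 2 reaches error $\varepsilon$ without a starting point from $\tilde O(\kappa N)$ samples. Under (3), $(q,n)$-algorithms fail at error $\varepsilon$ unless $n\ge\tilde\Omega(N)/\ell^2$. Here $u=\langle x,\theta^*\rangle$, $0<\alpha\le1/8$ and $t_0\ge0$, and in the last row we take $\ell\ge(1+t_0)^2$.

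*Table 1. Efficient sample size $N$, valid for all $s^*\le d$.*

| Model | $J(r)$ | $N$ |
|---|---|---|
| $y=u+\xi$ with $\xi\sim\mathcal N(0,\sigma_0^2)$ | $r^2/(r^2+\sigma_0^2)$ | $s^*(1+\sigma_0^2/\varepsilon^2)$ |
| $\xi=0$ with probability $\alpha$, otherwise $\mathcal N(0,1)$; $\varepsilon\le\alpha^{2/3}$ | $\asymp r^2+\alpha^2/(r+\alpha)$ | $s^*/\alpha^{4/3}$ |
| worst known law with $\mathbb P(\xi=0)\ge\alpha$ | $\ge2\alpha^2/\pi$ | $s^*/\alpha^2$ |
| $y=\mathbf 1\{u>t_0\}$, flipped with probability $1/4$ | $\asymp r\,e^{-t_0^2/(2-r^2)}$ | $s^*(e^{t_0^2}+e^{t_0^2/2}/\varepsilon)$ |

The first row is the classical rate. In the second row the bottleneck lies at the intermediate scale $r=\alpha^{2/3}$, which neither the initialization cost nor the curvature at $\theta^*$ detects. This is a heteroskedastic model. Computational thresholds for such models are studied in [8], and we include it only as an illustration.

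With $s^*=d$, the last two rows raise the factor $\sqrt d$ in the SQ lower bounds of [11] and [12] to the optimal factor $d$.

## 4. Conclusion

For Gaussian features, the profile $J$ replaces RSC by a condition that is both sufficient and, for SQ algorithms, necessary. Once a constant-accuracy start is available, Sparse Polyak with denoised scores is rate invariant and nearly optimal in every single-index model.

The upper and lower bounds differ by logarithms and a factor $\kappa$, and they concern the direction of $\theta^*$. The lower bounds do not cover methods outside the SQ model, such as lattice reduction for certain nearly noiseless problems [22]. The work is theoretical, and we report no experiments.

## 5. Appendix

### 5.1 Proof of Theorem 1

**Lemma 1.** Let $s$ and $K$ be as in Theorem 1. Let $\beta_0$ be $s$-sparse and $\widehat\theta$ be $s^*$-sparse, with $\|\beta_0-\widehat\theta\|_\Sigma\le\rho$. Suppose that all $4s$-sparse $h$ satisfy

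$$\tfrac12\|h\|_\Sigma^2\le\|h\|_X^2\le2\|h\|_\Sigma^2,\qquad|\langle\nabla f(\widehat\theta),h\rangle|\le\tfrac\rho{40}\|h\|_X .$$

Then the output of $\mathrm{SP}(\tilde y,\beta_0,\rho)$ is within $\rho/8$ of $\widehat\theta$ in $\|\cdot\|_\Sigma$.

*Proof.* Expanding the quadratic $f$ around $\widehat\theta$ shows that every $3s$-sparse $\beta$ satisfies

$$\tfrac14\|\beta-\widehat\theta\|_X^2-\delta\le f(\beta)-f(\widehat\theta)\le\tfrac34\|\beta-\widehat\theta\|_X^2+\delta. \tag{4}$$

If some iterate has $f\le f(\widehat\theta)+2\delta$, then so does the output. By (4), its squared $\Sigma$-distance to $\widehat\theta$ is then at most $24\delta\le\rho^2/64$.

Suppose that no iterate does. By (4), $f(\beta_0)-f(\widehat\theta)\le2401\delta$, so one target lies in $[f(\widehat\theta),f(\widehat\theta)+\delta]$. Consider a step $\beta\to\beta^+$ of that run. Let $g=\nabla f(\beta)$ and $G=\|\Phi^{\rm HT}_{2s}(g)\|$. We have $G>0$ because $\beta$ does not minimize $f$.

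The $3s$-sparse point $\beta-\Phi^{\rm HT}_{2s}(g)/(2L)$ has value at most $f(\beta)-G^2/(4L)$. By (4) and $f(\beta)-\widehat f\ge\delta$,

$$G^2\le4L\big(f(\beta)-f(\widehat\theta)+\delta\big)\le12L\big(f(\beta)-\widehat f\big).$$

Hence $\gamma\ge1/(12L)$.

Apply (1) with $z=\beta-\gamma g$. Since $\beta^+-\beta$ is $2s$-sparse,

$$\begin{aligned}(1-2\eta)\|\beta^+-\widehat\theta\|^2&\le\|\beta-\widehat\theta\|^2-\|\beta^+-\beta\|^2-2\gamma\langle g,\beta^+-\widehat\theta\rangle\\&\le\|\beta-\widehat\theta\|^2-2\gamma\langle g,\beta-\widehat\theta\rangle+\gamma^2G^2 .\end{aligned}$$

Now $\langle g,\beta-\widehat\theta\rangle=f(\beta)-f(\widehat\theta)+\frac12\|\beta-\widehat\theta\|_X^2$ and $\gamma G^2\le f(\beta)-f(\widehat\theta)$. The right side is therefore at most

$$\Big(1-\frac1{24\kappa}\Big)\|\beta-\widehat\theta\|^2-\frac{\delta}{6L}.$$

As $\eta\le1/(48\kappa)$, the squared distance drops by at least $\delta/(6L)$ at each step. It starts at no more than $\rho^2/\mu$. This forces $K\le9600\kappa$, a contradiction. ∎

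Set $\omega=\sqrt{D\log n/n}$. By hypothesis, $\omega/\sqrt{J_\varepsilon}$ is below any prescribed universal constant. We prove by induction that

$$\mathrm{err}(\theta_t)\le2^{-t-3},\qquad\big|\|\theta_t\|_\Sigma^2-1\big|\le C\omega. \tag{5}$$

Assume (5) for some $t<t_\varepsilon$ and condition on the earlier batches. Write

$$\theta=\theta_t,\quad B=\|\theta\|_\Sigma\in[0.99,1.01],\quad c_\theta=\langle\theta,\theta^*\rangle_\Sigma,$$

and let $u=\langle x,\theta^*\rangle$, $v=\langle x,\theta\rangle$, $v'=v+\sigma z$. Scores are evaluated at $(v',y)$, and $\widehat{\mathbb E}$ denotes the batch average.

**Step 1: concentration.** For $T\in\mathcal T$, let $\tau_T^2=\mathbb ET^2$ and $\nu_T=\omega(\tau_T+\omega)$. With probability at least $1-e^{-2D}$, the following hold for all $T\in\mathcal T$ and all $4s$-sparse $h,h'$ of unit $\Sigma$-norm:

$$|\langle h,h'\rangle_X-\langle h,h'\rangle_\Sigma|\le C\omega, \tag{6}$$

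$$\big|(\widehat{\mathbb E}-\mathbb E)[T\langle x,h\rangle]\big|+\big|(\widehat{\mathbb E}-\mathbb E)[Tz]\big|+\big|(\widehat{\mathbb E}-\mathbb E)[T^2]\big|\le C\nu_T. \tag{7}$$

Inequality (6) is the standard bound for Gaussian sample covariances, with a union bound over supports.

For (7), let $g$ be a standard normal, possibly dependent on $T$. Split on the event $|g|\le M$, and use Cauchy–Schwarz on its complement. This gives

$$\mathbb E|Tg|^k\le k!\,M^{2k-2}(\tau_T^2+2/n),\qquad k\ge2 .$$

The same bound holds for $\mathbb E|T^2|^k$. Bernstein's inequality then gives deviation $C\nu_T$ with failure probability $e^{-C'D}$, where $C'$ can be made as large as we wish. Take a union bound over the at most $5(n/\varepsilon)^2$ scores, over the supports, and over a $1/2$-net of the unit $\Sigma$-sphere on each support.

**Step 2: a population identity.** Write $u=a_0v'+rW$, with $W$ standard normal and independent of $v'$. Then $|a_0|\le2$ and

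$$r^2=\frac{B^2\,\mathrm{err}(\theta)^2+\sigma^2}{B^2+\sigma^2}.$$

Since $\mathrm{err}(\theta)\le\sigma/2$ and $\varepsilon<\sigma/2\le1/8$, we have $r\in[\sigma/2,3\sigma/2]\subset[\varepsilon,1/2]$. Put $J=J(r)\ge J_\varepsilon$ and $m=\mathbb E[W\mid v',y]$, so that $\mathbb Em^2=J$.

The component of $(x,z)$ orthogonal to $(v',u)$ is independent of $(v',u,y)$. Hence, for each $T$, there are numbers $p_1,p_2$ such that

$$\mathbb E[Tg]=\mathbb E[(p_1v'+p_2u)g]$$

for every linear function $g$ of $(x,z)$. Both $W$ and $\sigma v/B^2-z$ are orthogonal to $v'$. Therefore

$$\mathbb E[TW]=p_2r,\qquad A_T:=\mathbb E\big[T(\sigma v/B^2-z)\big]=p_2\sigma c_\theta/B^2 .$$

Since $|c_\theta|/B^2\ge0.98$, and by (5) and (7),

$$|A_T|\ge\tfrac12|\mathbb E[TW]|,\qquad|\widehat A_T-A_T|\le C\nu_T. \tag{8}$$

Let $\widehat\theta=(B^2/c_\theta)\theta^*$ and $\Delta=\widehat\theta-\theta$. Then $\langle\Delta,\theta\rangle_\Sigma=0$ and

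$$\|\Delta\|_\Sigma^2=\frac{B^2\,\mathrm{err}(\theta)^2}{1-\mathrm{err}(\theta)^2}\le\sigma^2 .$$

Expressing $\mathbb E[Tx]=\Sigma(p_1\theta+p_2\theta^*)$ in terms of $\theta$ and $\Delta$ gives

$$\mathbb E[Tx]=\frac{\mathbb E[Tv]}{B^2}\,\Sigma\theta+\frac{A_T}{\sigma}\,\Sigma\Delta. \tag{9}$$

So the coefficient of the unknown direction $\Delta$ is observable, with its sign, for every score.

**Step 3: the dictionary contains a good score.** For any function $T$ with $|T|\le M$, let

$$\Psi(T)=\mathbb E[2TW-T^2]=J-\mathbb E(T-m)^2 .$$

This is maximized by $[m]_M$. By Jensen's inequality, the maximum is at least $J-\mathbb E(|W|-M)_+^2\ge J-C/n$.

Choose grid values $a,b$ within $\varepsilon/n$ of $a_0,r$. Let $\Psi'$ be the same functional for the model $u=av'+bW$. Its maximizer is $T^\circ=[m_b(av',y)]_M\in\mathcal T$.

Given $v'$, the two Gaussian densities of $u$ differ in $L^1$ by at most

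$$C\big(|a-a_0||v'|/r+|b/r-1|\big)\le C(1+|v'|)/n .$$

The same holds after multiplying each density by its standardized argument. Hence $|\Psi(T)-\Psi'(T)|\le CM^2/n\le C\omega^2$ uniformly in $T$, and so

$$\Psi(T^\circ)\ge J-C\omega^2\ge0 .$$

In particular, $\mathbb E(T^\circ-m)^2\le J$, and thus $\tau_{T^\circ}\le2\sqrt J$.

**Step 4: the selected score is good.** By (7) and (8), the selection criterion at $T^\circ$ is at least

$$\Psi(T^\circ)-C\omega\sqrt J\ge J/2 .$$

By (7), the selected $T$ then satisfies

$$4|\widehat A_T|\ge J/2+\widehat{\mathbb E}T^2\ge(J+\tau_T^2)/4 .$$

It follows that

$$\nu_T/|\widehat A_T|\le C\omega/\sqrt J. \tag{10}$$

**Step 5: contraction.** Let $h$ be $4s$-sparse with $\|h\|_\Sigma=1$. By the definition of $\tilde y$,

$$-\langle\nabla f(\widehat\theta),h\rangle=-\langle\Delta,h\rangle_X+\frac{\sigma}{\widehat A_T}\Big(\widehat{\mathbb E}[T\langle x,h\rangle]-\widehat{\mathbb E}[Tv]\,\langle\theta,h\rangle_X\Big).$$

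By (5), (6), (7), (9) and $|\mathbb E[Tv]|\le B\tau_T$, the expression in parentheses is within $C\nu_T$ of $(A_T/\sigma)\langle\Delta,h\rangle_\Sigma$. Using (6), (8), (10) and $\|\Delta\|_\Sigma\le\sigma$, we obtain

$$|\langle\nabla f(\widehat\theta),h\rangle|\le C\sigma\big(\omega+\nu_T/|\widehat A_T|\big)\le C\sigma\omega/\sqrt J\le\tfrac\sigma{40}\|h\|_X .$$

Lemma 1 gives $\|\beta-\widehat\theta\|_\Sigma\le\sigma/8$. Since $\|\widehat\theta\|_\Sigma\ge B\ge0.99$, we have $\mathrm{err}(\beta)\le\sigma/4=2^{-t-4}$. The second part of (5) for $\theta_{t+1}$ follows from (6) alone, so its constant does not grow with $t$.

**Initialization.** For a supplied starting point, (5) follows from (6).

Otherwise, let $A_0=\mathbb E[T_0(Y)U]$. Jensen's inequality gives

$$A_0\ge J(1)-\mathbb E\big[|U|(|U|-M)_+\big]\ge J(1)/2 .$$

Also $\mathbb ET_0^2\le J(1)$ and $\mathbb E[T_0x]=A_0\Sigma\theta^*$. Applying (6) and (7) to $T_0$ yields

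$$|\langle\nabla f(\theta^*),h\rangle|\le C\omega\|h\|_\Sigma/\sqrt{J(1)}$$

for $4s$-sparse $h$. Lemma 1 with $\rho=1$ and $\widehat\theta=\theta^*$ now gives (5) for $t=0$.

There are $t_\varepsilon+1\le e^D$ batches, so a union bound completes the proof. ∎

### 5.2 Proof of Theorem 2

Gaussian hypercontractivity states that $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for a polynomial $P$ of degree $j$ in Gaussian variables and $p\ge2$. Combine it with Hölder's inequality and interpolation between $L^2$ and $L^4$. For $\|P\|_2\le1$ and any random variable $F$, this gives

$$\mathbb E[P^2F^2]\le\|P\|_{2p}^2\,\|F\|_{2p/(p-1)}^2\le(2p)^j\,\|F\|_2^{2-4/p}\,\|F\|_4^{4/p}. \tag{11}$$

**Lemma 2.** Let $r\le1/2$, $\ell\ge2$ and $\bar J\ge\max\{J(r),e^{-\ell}\}$. Then, for every kernel and every $k\ge1$,

$$\Lambda_k(\sqrt2\,r)\le26\,(4\ell)^{k-1}\bar J .$$

*Proof.* Take independent standard normals $V',Z,W$, and put $W'=(Z+W)/\sqrt2$. Realize both scales on one probability space through

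$$U=\sqrt{1-2r^2}\,V'+\sqrt2\,rW'=\sqrt{1-r^2}\,V+rW,$$

where $V$ is a linear combination of $V'$ and $Z$. Let $m=\mathbb E[W\mid V,Y]$, which also equals $\mathbb E[W\mid V',Z,Y]$.

The variable $Z-W$ is independent of $(V',W',Y)$. The addition formula for Hermite polynomials therefore gives

$$\mathbb E[H_{k-1}(Z)W\mid V',W',Y]=\sqrt k\,2^{-k/2}H_k(W').$$

Conditioning further on $(V',Y)$, we find

$$\sqrt k\,2^{-k/2}\,\mathbb E[H_k(W')\mid V',Y]=\mathbb E[H_{k-1}(Z)\,m\mid V',Y].$$

Hence $\Lambda_k(\sqrt2r)\le2^k\,\mathbb E[H_{k-1}(Z)^2m^2]$. Apply (11) with $p=\ell$, using $\mathbb Em^4\le3$ and $J(r)^{1-2/\ell}\le e^2\bar J$. ∎

**The hard family.** A triangular whitening of $x$ preserves errors, and maps parameters supported on the first $s^*$ coordinates onto parameters of the same kind. We may therefore assume $\Sigma=I$.

Let $d_0=s^*-1$, fix $R\in(0,1]$, and consider

$$\theta_\vartheta=\sqrt{1-R^2}\,e_1+R\,\vartheta .$$

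The prior $\Pi$ draws $\vartheta$ uniformly from the unit sphere on a set of $d_0$ coordinates among $2,\dots,d$. In this section that set is $\{2,\dots,s^*\}$. In Section 5.3 it is random.

Write $x=(V,x')$, and let $P_\vartheta$ be the law of one sample. The law of $(V,Y)$ does not depend on $\vartheta$. Let $P_0$ be the product of that law with the standard normal law of $x'$.

Call a set $S$ *large* if $\Pi(S)\ge e^{-\ell}$. Let $\mathbb E_S$ denote expectation over independent $\vartheta,\vartheta'\sim\Pi(\cdot\mid S)$, and put $\Gamma=\langle\vartheta,\vartheta'\rangle$.

For a fixed $w$ with $\|w\|\le1$ and $d_0\ge10$, the uniform law on the sphere satisfies

$$\Pi(|\langle\vartheta,w\rangle|>t)\le2e^{-d_0t^2/2},\qquad\mathbb E(1-|\langle\vartheta,w\rangle|)^{-2}\le C. \tag{12}$$

Suppose that $\Gamma_0$ satisfies $\Pi^{\otimes2}(|\Gamma|>\Gamma_0)\le e^{-8\ell}$. Cauchy–Schwarz and (12) then give, for every large $S$,

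$$\mathbb E_S\Big[\mathbf 1\{|\Gamma|>\Gamma_0\}\sum_{k\ge1}|\Gamma|^k\Big]\le Ce^{2\ell}e^{-4\ell}\le\frac1{8n}. \tag{13}$$

The next lemma follows the averaging argument of [16]. As in [21], it does not require the individual laws $P_\vartheta$ to have densities.

**Lemma 3.** If $\sum_{k\ge1}\Lambda_k(R)\,\mathbb E_S\Gamma^k\le1/(4n)$ for every large $S$, then $(q,n)$-algorithms fail at error $R/\sqrt2$.

*Proof.* Let $P_S=\mathbb E_SP_\vartheta$. For a multi-index $\mathbf i$ of degree $k$, the orthonormal Hermite polynomial $H_{\mathbf i}$ satisfies

$$\mathbb E[H_{\mathbf i}(x')\mid\langle x',\vartheta\rangle]=\tbinom k{\mathbf i}^{1/2}\vartheta^{\mathbf i}\,H_k(\langle x',\vartheta\rangle). \tag{14}$$

So, under $P_S$, the conditional law of $x'$ given $(V,Y)$ has Hermite moments $\binom k{\mathbf i}^{1/2}\zeta_k\,\mathbb E_S\vartheta^{\mathbf i}$. Their squares over $k\ge1$ sum to $\sum_k\zeta_k^2\,\mathbb E_S\Gamma^k$, which is almost surely finite.

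These moments therefore define a square-integrable signed density with respect to the Gaussian law. It has the same moments as the conditional law. Both have all exponential moments almost surely, so they coincide. It follows that

$$\chi^2(P_S\,\|\,P_0)=\sum_{k\ge1}\Lambda_k(R)\,\mathbb E_S\Gamma^k\le\frac1{4n}.$$

Fix a query $g$, with means $p_\vartheta$ and $p_0$ under $P_\vartheta$ and $P_0$. By Cauchy–Schwarz, every large $S$ satisfies

$$|\mathbb E_Sp_\vartheta-p_0|\le\sqrt{p_0(1-p_0)/(4n)} .$$

Hence neither of the two sets on which $\pm(p_\vartheta-p_0)$ exceeds this bound is large. Outside them, $e=|p_\vartheta-p_0|$ satisfies $4ne^2\le p_\vartheta(1-p_\vartheta)+e$. Then $p_0$ is a valid answer of $\mathrm{VSTAT}(n)$.

Let the oracle answer $p_0$ whenever this is valid, and fix the internal randomness of the algorithm. Outside a set of prior mass $2qe^{-\ell}$, all answers are those of $P_0$, so the output is a fixed vector $\bar\theta$.

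Let $w$ be the normalized component of $\bar\theta$ orthogonal to $e_1$, or zero if there is none. Then

$$\mathrm{err}(\bar\theta)^2\ge R^2(1-\langle\vartheta,w\rangle^2).$$

By (12), this exceeds $R^2/2$ except with probability $2e^{-d_0/4}$. The success probability, averaged over $\Pi$, is thus at most $1/10$. The same bound then holds for some $\vartheta$. ∎

**Lemma 4.** Suppose that $\Lambda_k(R)\le\Lambda\,(4\ell)^{k-1}$ for all $k\ge1$, and that $n\Lambda\ell^2\le cs^*$. Then, under (3), $(q,n)$-algorithms fail at error $R/\sqrt2$.

*Proof.* Let $S$ be large. Integrating the tail bound in (12) gives $\mathbb E_S\langle\vartheta,w\rangle^2\le C\ell/d_0$ for every unit vector $w$. Consequently,

$$\mathbb E_S\Gamma=\|\mathbb E_S\vartheta\|^2\le C\ell/d_0,\qquad\mathbb E_S\Gamma^2\le C\ell/d_0 .$$

Keeping the sign of $\Gamma$ in the first bound is what yields $s^*$ rather than $\sqrt{s^*}$.

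Take $\Gamma_0=1/(8\ell)$. By (3) and (12), inequality (13) applies. On the event $|\Gamma|\le\Gamma_0$ we have $\sum_{k\ge2}\Lambda_k(R)|\Gamma|^k\le8\Lambda\ell\,\Gamma^2$. Therefore

$$\sum_{k\ge1}\Lambda_k(R)\,\mathbb E_S\Gamma^k\le\frac{C\Lambda\ell^2}{d_0}+\frac1{8n}\le\frac1{4n},$$

and Lemma 3 applies. ∎

To prove Theorem 2, choose $r\in[\varepsilon,1/2]$ with $J(r)\le\bar J:=J_\varepsilon+e^{-\ell}$. By Lemma 2, the first hypothesis of Lemma 4 holds with $R=\sqrt2\,r$ and $\Lambda=26\bar J$. The second follows from the assumption on $nJ_\varepsilon$ and from (3). So $(q,n)$-algorithms fail at error $r\ge\varepsilon$. ∎

### 5.3 Proof of Theorem 3

**(i)** Since $\Lambda_k\le1$, the infimum defining $N_0$ is attained at some $k\le k_0$. Write $\Lambda=\Lambda_k(1)\ge1/N_0$. At $r=1$, the variable $\zeta_k$ is a function of $y$ alone. By (14),

$$\frac{\zeta_k(y)\,H_{\mathbf i}(x)}{\Lambda\binom k{\mathbf i}^{1/2}}$$

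is an unbiased estimator of the monomial $(\theta^*)^{\mathbf i}$ of degree $k$. Apply (11) with $p=\log(e^2N_0)$ and $\|\zeta_k\|_4\le3^{k/2}$. This bounds its variance by $(Cp)^k/\Lambda$.

Let $\delta_0=(s^*)^{-k/2}/32$. With $(C'p)^kN_0\log d$ samples, median-of-means estimates all these monomials within $\delta_0$, with probability at least $0.95$.

Arrange the estimates as an approximation of the $d\times d^{k-1}$ matrix

$$\Theta=\theta^*\big((\theta^*)^{\otimes(k-1)}\big)^\top,$$

and set to zero all entries of magnitude at most $\delta_0$. The result vanishes wherever $\Theta$ does, and its Frobenius error is at most $2\delta_0(s^*)^{k/2}=1/16$.

Its best rank-one approximation is therefore within $1/8$ of $\Theta$. The corresponding left singular vector is $s^*$-sparse and has error at most $1/8$. Theorem 1 with $\kappa=1$, started from this vector, uses at most $CN(\varepsilon)\log^3(dN(\varepsilon)/\varepsilon)$ further samples.

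**(ii)** If $s^*/J_\varepsilon\ge N_0$, Theorem 2 applies. Otherwise $N_0\ge N(\varepsilon)/2$. Take $R=1$, and let the support of $\vartheta$ be uniformly random.

Because $d_0^2\le d-1$, two independent supports share at least $j$ coordinates with probability at most $1/j!$. By (12), $\|\vartheta\|_\infty^2\le C\ell/s^*$ except with probability $e^{-9\ell}$. Thus (13) applies with $\Gamma_0=C\ell^2/s^*\le1/2$.

Use $\Lambda_k(1)\le(s^*)^k/N_0$ for $k\le k_0$, and $\Lambda_k(1)\le1$ for $k>k_0$. Since $N_0\le(s^*)^{k_0}$, every large $S$ satisfies

$$\sum_{k\ge1}\Lambda_k(1)\,\mathbb E_S\Gamma^k\le\sum_{k\le k_0}\frac{(C\ell^2)^k}{N_0}+\Gamma_0^{k_0}+\frac1{8n}\le\frac{3(C\ell^2)^{k_0}}{N_0}+\frac1{8n}\le\frac1{4n}.$$

Lemma 3 finishes the proof. ∎

### 5.4 Proof of Corollary 1

Let $\varphi_r$ be the $\mathcal N(0,r^2)$ density, and $\varphi=\varphi_1$. For the upper bounds it suffices to check that $J(r)\ge cs^*/N$ on $[\varepsilon,1]$. The lower bounds follow from Theorem 2 unless stated otherwise.

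**Row 1.** This is immediate from (2).

**Row 2.** The density of $\xi+rW$ is $p=\alpha\varphi_r+(1-\alpha)\varphi_{\sqrt{1+r^2}}$. Convexity of Fisher information gives $\mathcal I\le\alpha/r^2+1$. Bounding $p$ below by its second component gives $\mathcal I\le C(\alpha^2/r^3+1)$.

The derivatives of the two components have the same sign, and $p\le1+\alpha/r$. Hence $\mathcal I\ge c\alpha^2r^{-3}/(1+\alpha/r)$. The Cramér–Rao inequality gives $\mathcal I\ge1/2$.

Together these bounds yield $J(r)\asymp r^2+\alpha^2/(r+\alpha)$. The minimum is of order $\alpha^{4/3}$, and this order is attained at $r=\alpha^{2/3}$.

**Row 3.** For any admissible law, the density $p$ of $\xi+rW$ satisfies

$$\frac{\alpha}{r\sqrt{2\pi}}\le\sup p\le\tfrac12\int|p'|\le\tfrac12\sqrt{\mathcal I}.$$

So $J(r)\ge2\alpha^2/\pi$.

For the hard instance we use lattice noise, as in [11]. Let $\lambda=\log^{-1/2}(1/\alpha)\le1$ and

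$$\mathbb P(\xi=j\lambda/2)=\tanh(3\alpha/2)\,e^{-3\alpha|j|},\qquad j\in\mathbb Z .$$

This law has mass at least $\alpha$ at zero. At $r=1/2$, the posterior of $W$ lives on a coset of $\lambda\mathbb Z$. Its weights are proportional to $\varphi(w)e^{\psi(w)}$, where $|\psi(w)|\le3\alpha|w|/\lambda\le|w|$.

Poisson summation gives $|\lambda\sum w\varphi(w)|\le C\alpha$. Moreover,

$$\lambda\sum|w|\varphi(w)\,|e^{\psi(w)}-1|\le C\alpha/\lambda,\qquad\lambda\sum\varphi(w)e^{\psi(w)}\ge c .$$

The posterior mean is thus at most $C\alpha/\lambda$ in magnitude, and $J(1/2)\le C\alpha^2\log(1/\alpha)$.

**Row 4.** Let $a=\sqrt{1-r^2}$. We have $\mathbb P(Y=1\mid V)\in[1/4,3/4]$ and $\mathbb E[WY\mid V]=\frac12\varphi((t_0-aV)/r)$. Therefore

$$J(r)\asymp\mathbb E\,\varphi\Big(\frac{t_0-aV}{r}\Big)^2=\frac{r\,e^{-t_0^2/(2-r^2)}}{2\pi\sqrt{2-r^2}} .$$

Use $1/(2-r^2)\le(1+r^2)/2$ and $e^{xr^2}\le1+r^2e^x$. These give $1/J(r)\le C(e^{t_0^2/2}/r+e^{t_0^2})$, which proves the upper bound.

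Since $J(\varepsilon)\le C\varepsilon e^{-t_0^2/2}$, Theorem 2 accounts for the term $s^*e^{t_0^2/2}/\varepsilon$.

For the other term, integration by parts gives $\mathbb E[YH_k(U)]=\varphi(t_0)H_{k-1}(t_0)/(2\sqrt k)$. The representation $\sqrt{j!}\,H_j(t_0)=\mathbb E(t_0+iW)^j$ gives $H_j(t_0)^2\le(e(1+t_0)^2)^j$. Hence

$$\Lambda_k(1)\le e^{-t_0^2}(4\ell)^{k-1}.$$

Lemma 4 with $R=1$ accounts for the term $s^*e^{t_0^2}$. ∎
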